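# Inner spike and slab models: the partition distribution from the Laplace functional alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp hypothesis can be built into a discrete nonparametric prior by giving its base measure an atom. For homogeneous normalized random measures with independent increments (hNRMIs), Canale, Lijoi, Nipoti and Prünster (2021) found the exchangeable partition probability function of the resulting inner spike and slab model. We give a short proof of their theorem that starts from the Laplace functional defining the prior. It has three steps: i) the mixed moments of an hNRMI are polynomials in the base measure; ii) summed over the cells of a finite partition, this becomes an exact identity between probabilities of ties, which persists as the cells separate points; iii) an independent sample from a spike and slab measure has ties only at the spike. The proof needs no asymptotic expansion, no Poisson or Palm calculus and no enumeration of latent partitions. Its first two steps hold for every base measure.

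*Keywords:* exchangeable partition probability function, Laplace functional, normalized random measure, spike and slab.

## 1. Introduction

In many statistical problems one value of a parameter has a special status, such as a null regression coefficient or a baseline curve, while little is known about the alternatives. A natural prior gives positive probability to that value, say $x_0\in\mathbb X$, and treats the rest of $\mathbb X$ nonparametrically. In the terminology of Canale et al. (2017), an *outer* spike and slab model mixes a point mass at $x_0$ with a random probability measure. An *inner* model places the point mass in the base measure of a random probability measure $\tilde P$, by taking

$$
P_0=\zeta\,\delta_{x_0}+(1-\zeta)P^*,\tag{1}
$$

with $\zeta\in(0,1)$ and $P^*$ diffuse. The atom changes the pattern of ties in a sample from $\tilde P$. The law of that pattern, the exchangeable partition probability function (EPPF), underlies both clustering and prediction.

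Normalized random measures whose base measure may have atoms appear in Regazzini et al. (2003) and Sangalli (2006). Under (1), the EPPF was obtained for the Pitman–Yor process by Canale et al. (2017), and for all hNRMIs by Canale et al. (2021, Theorem 1). We know of two routes to the latter result.

The original proof computes moments on small neighbourhoods of the distinct observations, with separate cases according to whether one of them contains $x_0$. The spike is handled by Hoppe's formula. The slab is handled by first-order approximations, whose remainders must vanish after integration over the locations.

The second route goes through Bassetti and Ladelli (2019, Propositions 1, 3 and 5). They construct a latent partition from the series representation of $\tilde P$, and count the latent partitions that merge into a given one. One then inserts the EPPF for a diffuse base measure, which rests on Palm calculus for the Poisson process of jumps (Pitman, 2003, Corollary 6; see also James et al., 2009). Finally, the sums over partitions have to be converted into derivatives of powers of the Laplace exponent.

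Both routes thus need the theory of the diffuse case, together with a calculation for the atom. We show that the first of these can be dropped. The elementary moment calculation that the original proof applies to $\{x_0\}$ is exact for any disjoint sets. Summing it over the cells of a finite partition, *before* any limit is taken, gives a probability of ties under $\tilde P$ on one side and a fixed linear combination of probabilities of ties under $P_0$ on the other. Refining the partition then requires only bounded convergence. The spike and the slab are first distinguished at the very end, for an independent sample from (1). The diffuse EPPF comes out as a by-product, and the discreteness of $\tilde P$ is never used.

Our contribution is this shortcut, and its ingredients are not new. Computing moments of normalized random measures from the gamma integral and the Laplace transform is the technique of James et al. (2006), also used by Canale et al. (2021). Expansions in powers of the base measure occur in the study of hierarchical processes (Camerlenghi et al., 2018, 2019). Our use of the binomial theorem is the usual argument behind Hoppe's formula (see Johnson, 2002), and approximation by finitely many categories is classical (Kingman, 1975; Regazzini et al., 2003). Expressing the EPPF through ties in an independent sample from $P_0$, and evaluating these under (1), is due to Bassetti and Ladelli (2019).

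Section 2 fixes the notation and states the moment identity. Section 3 contains the results on the EPPF, which Section 4 illustrates for two familiar priors. All proofs are in Section 5.

## 2. Homogeneous normalized random measures and their moments

Let $\mathbb X$ be a measurable space with a sequence $C_1,C_2,\ldots$ of measurable sets that separates points: for any $x\ne y$, some $C_j$ contains exactly one of them. Every Polish space has such a sequence.

This assumption costs no generality, since it is equivalent to measurability of the diagonal of $\mathbb X^2$, that is, to ties being events. Indeed, a measurable diagonal belongs to the $\sigma$-field generated by countably many rectangles. Their sides separate points, because otherwise that $\sigma$-field could not distinguish some $(x,y)$ with $x\ne y$ from $(x,x)$. The converse is immediate.

Fix $c>0$ and a measurable $\rho\ge0$ on $(0,\infty)$ with $\int_0^\infty\min(1,s)\rho(s)\,\mathrm ds<\infty$ and $\int_0^\infty\rho(s)\,\mathrm ds=\infty$. For $u>0$ and integers $q\ge1$, put

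$$
\psi(u)=\int_0^\infty(1-\mathrm e^{-us})\rho(s)\,\mathrm ds,\qquad
\tau_q(u)=\int_0^\infty s^q\,\mathrm e^{-us}\rho(s)\,\mathrm ds,
$$

and let $\psi(0)=0$. For any probability measure $P_0$ on $\mathbb X$, the completely random measure $\tilde\mu$ with intensity $\rho(s)\,\mathrm ds\;cP_0(\mathrm dx)$ (Kingman, 1967) is specified by

$$
\mathbb E\Big[\mathrm e^{-\int f\,\mathrm d\tilde\mu}\Big]
=\exp\Big\{-c\int_{\mathbb X}\psi(f(x))\,P_0(\mathrm dx)\Big\}
\qquad\text{for measurable } f:\mathbb X\to[0,\infty).\tag{2}
$$

The total mass $T=\tilde\mu(\mathbb X)$ has Laplace transform $\mathrm e^{-c\psi}$, so the two conditions on $\rho$ say precisely that $0<T<\infty$ almost surely. We write $\tilde P=\tilde\mu/T\sim\mathrm{hNRMI}(\rho;c,P_0)$.

As in Canale et al. (2021), for $1\le i\le q$ let

$$
\xi_{q,i}(u)=\frac1{i!}\sum_{j=0}^i(-1)^{q-j}\binom ij\psi^{i-j}(u)\,\frac{\mathrm d^q}{\mathrm du^q}\big[\psi^j(u)\big].\tag{3}
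$$

Throughout, $\mathbf n=(n_1,\ldots,n_k)$ is a vector of positive integers with sum $n$. We write $\mathbf i\le\mathbf n$ if $\mathbf i=(i_1,\ldots,i_k)$ has integer entries with $1\le i_m\le n_m$, and we put $|\mathbf i|=i_1+\cdots+i_k$. The coefficients

$$
V_{\mathbf n,\mathbf i}=\frac{c^{|\mathbf i|}}{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-c\psi(u)}\prod_{m=1}^k\xi_{n_m,i_m}(u)\,\mathrm du\tag{4}
$$

depend on neither $\mathbb X$ nor $P_0$.

**Proposition 1.** *(i) Let $\Delta_u(t)=\psi(u)-\psi(u-t)$. For $|t|<u$ and $i\ge1$,*

$$
\frac{\Delta_u(t)^i}{i!}=\sum_{q\ge i}\xi_{q,i}(u)\frac{t^q}{q!}.\tag{5}
$$

*Moreover, $\xi_{q,i}\ge0$ and $\xi_{q,1}=\tau_q$.*

*(ii) The coefficients (4) are finite. If $\tilde P\sim\mathrm{hNRMI}(\rho;c,P_0)$, with $P_0$ arbitrary, and $A_1,\ldots,A_k$ are disjoint measurable sets, then*

$$
\mathbb E\Big[\prod_{m=1}^k\tilde P(A_m)^{n_m}\Big]
=\sum_{\mathbf i\le\mathbf n}V_{\mathbf n,\mathbf i}\prod_{m=1}^kP_0(A_m)^{i_m}.\tag{6}
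$$

The sets in (6) need not be small, and they may contain atoms of $P_0$. No other property of $\tilde P$ will be used.

## 3. Main results

Say that a vector has *pattern* $\mathbf n$ if it consists of $n_1$ copies of one value, followed by $n_2$ copies of a second value, and so on, the $k$ values being distinct. Let $X_1,X_2,\ldots$ be conditionally i.i.d. with law $\tilde P$, given $\tilde P$. The EPPF at $\mathbf n$ is the probability that $(X_1,\ldots,X_n)$ has pattern $\mathbf n$. We compare this sample with an i.i.d. sequence $Y_1,Y_2,\ldots$ with law $P_0$.

**Proposition 2.** *For $\tilde P\sim\mathrm{hNRMI}(\rho;c,P_0)$, with $P_0$ arbitrary,*

$$
\Pr\big\{(X_1,\ldots,X_n)\text{ has pattern }\mathbf n\big\}
=\sum_{\mathbf i\le\mathbf n}V_{\mathbf n,\mathbf i}\,
\Pr\big\{(Y_1,\ldots,Y_{|\mathbf i|})\text{ has pattern }\mathbf i\big\}.\tag{7}
$$

Thus ties obey the same linear relation as moments. Formula (7) could also be assembled from Proposition 3 of Bassetti and Ladelli (2019) and Corollary 6 of Pitman (2003), but we use neither. For the base measure (1), it gives the main theorem of Canale et al. (2021).

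**Theorem 1.** *Let $P_0$ be as in (1). For all $n\ge k\ge1$ and all positive integers $n_1,\ldots,n_k$ with sum $n$, the EPPF of $\tilde P\sim\mathrm{hNRMI}(\rho;c,P_0)$ equals*

$$
\begin{aligned}
\Pi_k^{(n)}(n_1,\ldots,n_k;\zeta)
={}&\frac{c^k(1-\zeta)^k}{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-c\psi(u)}\prod_{m=1}^k\tau_{n_m}(u)\,\mathrm du\\
&+\sum_{l=1}^k\frac{c^{k-1}(1-\zeta)^{k-1}}{\Gamma(n)}\sum_{i=1}^{n_l}c^i\zeta^i
\int_0^\infty u^{n-1}\mathrm e^{-c\psi(u)}\xi_{n_l,i}(u)\prod_{m\ne l}\tau_{n_m}(u)\,\mathrm du,
\end{aligned}\tag{8}
$$

*an empty product being equal to one.*

The proof also covers $\zeta=0$, where (8) is Pitman's formula for a diffuse base measure.

Prediction requires knowing which cluster, if any, sits at $x_0$, and the same argument supplies this. Let $w_0$ be the first term on the right of (8), and let $w_l$ be the $l$-th term of the outer sum. Denote by $X_1^*,X_2^*,\ldots$ the distinct observations in order of appearance.

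**Corollary 1.** *In the setting of Theorem 1, for all measurable $B_1,\ldots,B_k$,*

$$
\begin{aligned}
\Pr\big\{(X_1,\ldots,X_n)&\text{ has pattern }\mathbf n,\ X_1^*\in B_1,\ldots,X_k^*\in B_k\big\}\\
&=w_0\prod_{m=1}^kP^*(B_m)+\sum_{l=1}^kw_l\,\delta_{x_0}(B_l)\prod_{m\ne l}P^*(B_m).
\end{aligned}
$$

Hence $w_0$ is the probability of pattern $\mathbf n$ with no cluster at $x_0$, and $w_l$ is its probability with the $l$-th cluster at $x_0$. The predictive weights of Canale et al. (2021, Theorem 3) are ratios of these probabilities.

## 4. Two special cases

Identity (5) gives the functions $\xi_{q,i}$ without repeated differentiation. Both examples involve the generalized factorial coefficients (Charalambides, 2005), with the sign convention

$$
\frac{\{1-(1-z)^\sigma\}^i}{i!}=\sum_{q\ge i}\mathscr C(q,i;\sigma)\frac{z^q}{q!}.
$$

### 4.1. The $\sigma$-stable hNRMI

Here $\psi(u)=u^\sigma$ with $\sigma\in(0,1)$, so $\Delta_u(t)=u^\sigma\{1-(1-t/u)^\sigma\}$. Therefore $\xi_{q,i}(u)=u^{\sigma i-q}\,\mathscr C(q,i;\sigma)$, and the substitution $y=cu^\sigma$ in (4) yields

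$$
V_{\mathbf n,\mathbf i}=\frac{\Gamma(|\mathbf i|)}{\sigma\,\Gamma(n)}\prod_{m=1}^k\mathscr C(n_m,i_m;\sigma).
$$

For instance, (7) gives $\Pr(X_1=X_2)=1-\sigma+\sigma\Pr(Y_1=Y_2)$, which equals $1-\sigma+\sigma\zeta^2$ under (1).

### 4.2. The normalized inverse Gaussian process

Here $\psi(u)=\sqrt{\lambda+u}-\sqrt\lambda$ with $\lambda>0$, and in the same way $\xi_{q,i}(u)=(\lambda+u)^{i/2-q}\,\mathscr C(q,i;1/2)$. With $\beta=c\sqrt\lambda$, the substitution $y=c\sqrt{\lambda+u}$ yields

$$
V_{\mathbf n,\mathbf i}=\frac{2\,\mathrm e^{\beta}}{\Gamma(n)}
\Big\{\prod_{m=1}^k\mathscr C(n_m,i_m;1/2)\Big\}
\int_\beta^\infty\Big(1-\frac{\beta^2}{y^2}\Big)^{n-1}y^{|\mathbf i|-1}\mathrm e^{-y}\,\mathrm dy .
$$

## 5. Proofs

Sections 5.1–5.3 form the complete proof of Theorem 1, starting from (2).

### 5.1. Proof of Proposition 1

(i) We have

$$
\Delta_u(t)=\int_0^\infty\mathrm e^{-us}(\mathrm e^{ts}-1)\rho(s)\,\mathrm ds=\sum_{q\ge1}\tau_q(u)\frac{t^q}{q!},
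$$

by Tonelli's theorem for $0\le t<u$, and then by absolute convergence for $|t|<u$. So $\Delta_u(t)^i$ is a power series with nonnegative coefficients and no term of degree below $i$. By the binomial theorem,

$$
\Delta_u(t)^i=\sum_{j=0}^i(-1)^j\binom ij\psi^{i-j}(u)\,\psi^j(u-t),
$$

whose $q$-th derivative at $t=0$ is $i!\,\xi_{q,i}(u)$ by (3). This proves (5) and $\xi_{q,i}\ge0$. The case $i=1$ gives $\xi_{q,1}=\tau_q$.

(ii) For $t_1,\ldots,t_k\in[0,u)$, take $f=u-\sum_m t_m\mathbf 1_{A_m}$ in (2). Since $\psi(f)=\psi(u)-\sum_m\Delta_u(t_m)\mathbf 1_{A_m}$, we get

$$
\mathbb E\Big[\mathrm e^{-uT}\prod_{m=1}^k\mathrm e^{t_m\tilde\mu(A_m)}\Big]
=\mathrm e^{-c\psi(u)}\prod_{m=1}^k\mathrm e^{cP_0(A_m)\Delta_u(t_m)}.
$$

Expand the exponentials in both products, using (5) on the right. All terms are nonnegative, so both sides are convergent power series on $[0,u)^k$. Their coefficients of $\prod_m t_m^{n_m}/n_m!$ therefore agree:

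$$
\mathbb E\Big[\mathrm e^{-uT}\prod_{m=1}^k\tilde\mu(A_m)^{n_m}\Big]
=\mathrm e^{-c\psi(u)}\prod_{m=1}^k\sum_{i=1}^{n_m}\{cP_0(A_m)\}^i\,\xi_{n_m,i}(u).
$$

Multiply by $u^{n-1}/\Gamma(n)$ and integrate over $u>0$. Since $\int_0^\infty u^{n-1}\mathrm e^{-uT}\mathrm du=\Gamma(n)T^{-n}$, Tonelli's theorem gives (6), for the moment with coefficients in $[0,\infty]$ and the convention $0\cdot\infty=0$.

To see that the coefficients are finite, apply (6) with $P_0$ uniform on $\{1,\ldots,k\}$ and $A_m=\{m\}$. The left side is at most one, so $V_{\mathbf n,\mathbf i}\le k^{|\mathbf i|}$. ∎

### 5.2. Proof of Proposition 2

Let $g_r=(\mathbf 1_{C_1},\ldots,\mathbf 1_{C_r}):\mathbb X\to\{0,1\}^r$. For distinct $a_1,\ldots,a_k\in\{0,1\}^r$, apply (6) to the disjoint cells $A_m=g_r^{-1}(a_m)$. The left side is the probability that $(g_r(X_j))_{j\le n}$ consists of $n_1$ copies of $a_1$, then $n_2$ copies of $a_2$, and so on. The product $\prod_mP_0(A_m)^{i_m}$ is the corresponding probability for $(g_r(Y_j))_{j\le|\mathbf i|}$, with $\mathbf i$ in place of $\mathbf n$. Summing over all such $(a_1,\ldots,a_k)$ gives the exact identity

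$$
\Pr\big\{(g_r(X_j))_{j\le n}\text{ has pattern }\mathbf n\big\}
=\sum_{\mathbf i\le\mathbf n}V_{\mathbf n,\mathbf i}\,
\Pr\big\{(g_r(Y_j))_{j\le|\mathbf i|}\text{ has pattern }\mathbf i\big\}.\tag{9}
$$

On any finite subset of $\mathbb X$, the map $g_r$ is injective for all large $r$, and an injective map does not change patterns. Hence, at every outcome, the indicator of each event in (9) eventually equals the indicator of the corresponding event in (7). Let $r\to\infty$ and apply bounded convergence to each of the finitely many terms. ∎

### 5.3. Proof of Theorem 1

Each $Y_j$ equals $x_0$ with probability $\zeta$, independently of the others. Since $P^*$ is diffuse, those that differ from $x_0$ are almost surely distinct. Thus, up to a null set, pattern $\mathbf i$ occurs exactly when at most one of its $k$ blocks consists of copies of $x_0$ and every other block is a single observation different from $x_0$. Its probability is

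$$
(1-\zeta)^k\,\mathbf 1\{i_m=1\text{ for all }m\}
+\sum_{l=1}^k\zeta^{i_l}(1-\zeta)^{k-1}\,\mathbf 1\{i_m=1\text{ for all }m\ne l\}.\tag{10}
$$

Substitute (10) into (7), and use (4) and $\xi_{q,1}=\tau_q$. The first term of (10) gives the first line of (8). The $l$-th term of the sum, added over $i_l=1,\ldots,n_l$, gives the $l$-th term of the second line. ∎

### 5.4. Proof of Corollary 1

Put $B_1,\ldots,B_k$ at the head of the separating sequence. In Section 5.2, take $r\ge k$ and sum only over those distinct $a_1,\ldots,a_k$ for which the $m$-th coordinate of $a_m$ is $1$ for every $m$. The same limit gives (7) with the added requirement, on both sides, that the $m$-th distinct value lie in $B_m$ for every $m$.

Given which of the $Y_j$ equal $x_0$, the others are i.i.d. with law $P^*$. The added requirement therefore multiplies the first term of (10) by $\prod_mP^*(B_m)$, and the $l$-th term of the sum by $\delta_{x_0}(B_l)\prod_{m\ne l}P^*(B_m)$. Substituting as in Section 5.3 gives the claim. ∎
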